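# Uniform signal recovery by monotone equations: a cubic gap over every matrix-independent convex regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract** The monotone equations commonly solved in signal recovery are optimality conditions of convex programs. We show that general monotone equations can be far more powerful when one Gaussian matrix must serve all signals of a model. For each $\varepsilon\in(0,1)$ and all large $n$, we construct a finite set $S\subset\mathbb R^n$ and a Lipschitz monotone equation which, with high probability, recovers all of $S$ stably from $O_\varepsilon(n^{1/3})$ measurements. Every convex regularizer that is finite on $S$ and chosen independently of the matrix fails on some signal of $S$ with probability at least $1-\varepsilon$, even with $(1-\varepsilon)n$ noiseless measurements. The order $n^{1/3}$ is optimal for $S$ among all equally stable decoders. The set $S$ is specially constructed and very large, and no claim is made about computational cost.

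**MSC:** 47H05, 65K10, 90C25, 94A12.

**Keywords:** Monotone equations, convex regularization, uniform recovery, compressive sensing, delta-convex functions.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and consider the equation
$$F(z)=0. \tag{1.1}$$
A prominent use of (1.1) is to recover a signal $x$, known to lie in a set $S$, from $m<n$ measurements $y=Ax+e$. The usual starting point is the convex program
$$\min_z\ \tfrac12\|Az-y\|^2+\tau f(z). \tag{1.2}$$

Building on the projection technique of Solodov and Svaiter [15], Xiao and Zhu [20] and Liu and Li [12] developed conjugate gradient methods for (1.1) and applied them to (1.2) with $f=\|\cdot\|_1$. Abubakar, Kumam and Awwal [1] did the same with a three-term method. Their convergence theorem requires only that $F$ be monotone and Lipschitz and have a feasible zero. No objective function is needed. Their application does not use this freedom, since it recovers exactly what (1.2) recovers.

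Pesquet et al. [14] proposed to use it, by replacing $\partial f$ with a general maximally monotone operator. Such operators form a strictly larger class than subdifferentials, but this does not show that they need fewer measurements.

Much is known on the convex side. Chandrasekaran et al. [7] and Amelunxen et al. [2] related the number of Gaussian measurements to the descent cones of $f$. Traonmilin, Gribonval and Vaiter [18] studied the best convex regularizer for *uniform* recovery, in which one matrix must work for all $x\in S$. Limitations of convex penalties were proved by Oymak et al. [13], Celentano and Montanari [6], and Tan, Yang and Rush [16]. These works compare convex methods with nonconvex or Bayesian ones. To our knowledge, no earlier result separates convex regularization from monotone equations in the number of measurements.

We prove such a separation for uniform recovery from Gaussian measurements (Theorem 3.8). On a suitable finite set, a monotone equation needs $O_\varepsilon(n^{1/3})$ measurements, while every matrix-independent convex regularizer needs more than $(1-\varepsilon)n$. The advantage therefore lies within the class of problems for which methods such as that of [1] converge globally.

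A convex function attains a maximum on every finite set, and at the maximizer all directions into the convex hull are non-ascent directions. A monotone operator imposes no such order. We exploit this with a function whose curvature in $\mathbb R^d$ is dominated by a bounded monotone field, while any convex function dominating it has oscillation of order at least $d$. This factor $d$ leads to $O(d+n/d^2)$ measurements.

Section 2 gives the preliminaries and the decoder. Section 3 proves the separation. Section 4 treats applications and sharpness.

## 2. Preliminaries and algorithm

We write $\|\cdot\|$ for the Euclidean and operator norms, $\operatorname{sym}P=(P+P^T)/2$, and $Z$ for a standard Gaussian vector in $\mathbb R^n$.

**Definition 2.1.** A set-valued operator $M$ on $\mathbb R^n$ is *monotone* if $\langle w-w',x-x'\rangle\ge0$ whenever $w\in M(x)$ and $w'\in M(x')$. It is *maximally monotone* if it has no proper monotone extension. Its resolvent is $J_M=(I+M)^{-1}$.

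The next two lemmas collect known facts.

**Lemma 2.2.** [4]

1. *Every monotone operator has a maximally monotone extension.*
2. *A maximally monotone $M$ has closed graph and convex values, and $J_M$ is everywhere defined and firmly nonexpansive. Adding an affine monotone map preserves maximality.*
3. *If $N$ is nonexpansive and has a fixed point, the iterates of $(I+N)/2$ converge to a fixed point.*

**Lemma 2.3.** *Let $A\in\mathbb R^{m\times n}$, $G\in\mathbb R^m$ and $Z$ have independent standard Gaussian entries.*

1. (Gordon [10]; see [17, Theorem II.1].) *For continuous $\phi$ and real $b$,*
$$\mathbb P\Big(\min_{\|u\|=1}\{\|Au\|+\phi(u)\}<b\Big)\le2\,\mathbb P\Big(\|G\|+\min_{\|u\|=1}\{\phi(u)-\langle Z,u\rangle\}\le b\Big).$$
2. (See [19].) *A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean, or its median, by at least $t$ in a given direction with probability at most $e^{-t^2/2}$.*
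3. (See [19].) *If $m\le n$, the $m$ singular values of $A$ lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.*

The following assumptions are in force throughout.

($A_1$) The matrix $A\in\mathbb R^{m\times n}$ has independent standard Gaussian entries.

($A_2$) The finite set $S$, the operator $M$ and the regularizer $f$ do not depend on $A$. The regularizer may depend on $S$ and $m$ in any way.

($A_3$) A *convex regularizer* is a convex lower semicontinuous function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is finite on $S$.

**Definition 2.4.** A convex regularizer $f$ *fails on $S$* for $A$ if there are $x\in S$ and $x'\ne x$ with $Ax'=Ax$ such that either $f(x')<f(x)$, or both $x$ and $x'$ minimize $f$ on $\mathbb R^n$.

In either case $x$ is not the unique minimizer of $f$ on $\{z:Az=Ax\}$.

**Algorithm 2.5.** ***Monotone equation decoder***

**Step 0.** Given $A$, $y$, a maximally monotone $M$, $\tau>0$ and $z_0\in\mathbb R^n$, put $\alpha=\|A\|^{-2}$ and $j=0$.

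**Step 1.** Evaluate at $z_j$ the map
$$F(z)=z-J_{\alpha\tau M}\big(z-\alpha A^T(Az-y)\big). \tag{2.1}$$
If $F(z_j)=0$, stop.

**Step 2.** Put $z_{j+1}=z_j-\frac12F(z_j)$, increase $j$ by one and return to Step 1.

**Remark 2.6.** The map $I-F$ is nonexpansive, so $F$ is monotone and $2$-Lipschitz. Its zeros are the solutions of
$$0\in A^T(Az-y)+\tau M(z). \tag{2.2}$$
If a solution exists, Algorithm 2.5 converges to one by Lemma 2.2. All hypotheses of [1] then hold as well, so the method given there may replace Step 2. For $M=\partial f$, (2.2) is equivalent to (1.2).

## 3. Recovery analysis

We first give a criterion for uniform recovery. It adapts the standard use of Gordon's inequality [7, 17] to monotone operators.

**Lemma 3.1.** *Let $M$ be maximally monotone, and let $W_x\subset M(x)$ be nonempty and compact for each $x\in S$. Suppose that $m\ge5$ and*
$$\mathbb P\Big(\max_{x\in S}\operatorname{dist}(Z,W_x)\le\sqrt m/8\Big)\ge\tfrac12 .$$
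*With probability at least $1-4e^{-m/128}$, the following hold for all $x\in S$.*

(R1) *If $\tau>0$, $\|e\|\le\tau$ and $y=Ax+e$, then (2.2) has a solution, and every solution satisfies $\|z-x\|\le2\tau/\sqrt m$.*

(R2) *The point $x$ is the unique $z$ with $Az=Ax$ and $M(z)\cap\operatorname{range}A^T\ne\emptyset$.*

*Proof.* Let $\phi(u)=\min_{x\in S}\max_{w\in W_x}\langle w,u\rangle$. For unit $u$ we have
$$\phi(u)-\langle Z,u\rangle\ge-\max_x\operatorname{dist}(Z,W_x).$$
Also $\mathbb E\|G\|\ge\sqrt{m-1}\ge\frac78\sqrt m$. By Lemma 2.3, with the stated probability,
$$\|Au\|+\phi(u)\ge\tfrac12\sqrt m\,\|u\|\qquad\text{for all }u. \tag{3.1}$$

Let $z$ solve (2.2) and put $u=z-x$. Monotonicity gives $\langle e-Au,Au\rangle\ge\tau\phi(u)$. Hence
$$\tfrac12\tau\sqrt m\,\|u\|\le2\tau\|Au\|-\|Au\|^2\le\tau^2 .$$
If $\eta(z-x)$ is added to the right side of (2.2), with $\eta>0$, a solution exists by Lemma 2.2 and obeys the same bound. A cluster point as $\eta\to0$ solves (2.2). This proves (R1).

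For $z$ as in (R2), monotonicity gives $\phi(z-x)\le0$, so $z=x$ by (3.1). Conversely, (3.1) and separation give $0\in\operatorname{conv}W_x+\{A^T\lambda:\|\lambda\|\le1\}$. Thus $M(x)$ meets the range of $A^T$. ∎

The next lemma is the source of the gap. Its proof superposes localized plane waves, as in convex integration [9]. Related laminates appear in linear elasticity [5] and in counterexamples to $L^1$ estimates [8]. Let $B$ be the open unit ball of $\mathbb R^d$, and $|B|$ its volume.

**Lemma 3.2.** *For $d\ge2$ there are smooth $q:\mathbb R^d\to\mathbb R^d$ and $\psi:\mathbb R^d\to\mathbb R$, compactly supported in $B$, with $\|q\|,|\psi|,\|\nabla\psi\|\le1$, such that*

(a) $\pm\nabla^2\psi\preceq I+\operatorname{sym}Dq$ *everywhere;*

(b) *there is no $g:2B\to[-d/5,0]$ for which both $g+\psi$ and $g-\psi$ are convex.*

*Proof.* Call $q\in C_c^\infty(B;\mathbb R^d)$ *admissible* if $\sup\|q\|<1$, $\operatorname{div}q=0$, and $\sigma=I+\operatorname{sym}Dq$ is positive definite everywhere. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\sigma$ then sum to $d$. Hence $\mathcal E(q)=\int_B\operatorname{tr}\sigma^2$ has a finite supremum $\mathcal E^*$ over admissible fields.

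For admissible $q$, consider finitely many disjoint balls $B_j\subset B$ with centres $y_j$, so small that
$$\sigma\succeq\tfrac34\sigma(y_j)\quad\text{on }B_j, \tag{3.2}$$
together with cutoffs $\chi_j\in C_c^\infty(B_j)$, $0\le\chi_j\le1$. By Vitali's theorem they can be chosen so that $\sum_j\lambda_i(y_j)^2\int\chi_j^r$ is arbitrarily close to $\int_B\lambda_i^2$ for $i,r\in\{1,2\}$. Let $a_j,b_j$ be orthonormal eigenvectors of $\sigma(y_j)$ for $\lambda_1,\lambda_2$.

*Concentrating the eigenvalues.* Put $k_j=a_j+b_j$, $l_j=a_j-b_j$ and
$$q_N(y)=-\sum_j\frac{\lambda_2(y_j)}{4N^2}\,(l_jk_j^T-k_jl_j^T)\,\nabla\big[\chi_j(y)\cos(N\langle k_j,y\rangle)\big].$$
A constant skew matrix times a gradient is divergence free. Moreover $q_N=O(1/N)$, and on $B_j$
$$\operatorname{sym}Dq_N=\tfrac12\lambda_2(y_j)\chi_j\cos(N\langle k_j,y\rangle)\,(a_ja_j^T-b_jb_j^T)+O(1/N).$$
The leading term is $\succeq-\frac12\sigma(y_j)$. By (3.2), $q+q_N$ is therefore admissible for large $N$. By the Riemann–Lebesgue lemma,
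$$\mathcal E(q+q_N)\to\mathcal E(q)+\tfrac14\sum_j\lambda_2(y_j)^2\int\chi_j^2 .$$
Consequently $\int_B\lambda_2^2\le4(\mathcal E^*-\mathcal E(q))$ for every admissible $q$. Since $d-(d-1)\lambda_2\le\lambda_1\le d$, we have $\lambda_1\to d$ in $L^2(B)$ along a maximizing sequence. Fix an admissible $q$ with $\int_B\lambda_1^2>0.9\,d^2|B|$.

*Choosing $\psi$.* For this $q$, take balls and cutoffs with $\sum_j\lambda_1(y_j)^2\int\chi_j>0.9\,d^2|B|$, and put
$$\psi(y)=\sum_j\frac{\lambda_1(y_j)}{2N^2}\,\chi_j(y)\cos(N\langle a_j,y\rangle).$$
On $B_j$ we have $\pm\nabla^2\psi\preceq\frac12\sigma(y_j)+O(1/N)I$. So (a) and the bounds on $\psi$ hold for large $N$. The mean of $|\cos|$ is $2/\pi$, and $0.9\cdot\frac3{4\pi}>\frac15$. Thus, for large $N$,
$$\sum_j\tfrac34\lambda_1(y_j)\int_{B_j}|a_j^T\nabla^2\psi\,a_j|>\tfrac15d^2|B|. \tag{3.3}$$

Suppose a function $g$ as in (b) exists. It is convex, and its Hessian $D^2g$ is a matrix-valued measure with $D^2g\succeq\pm\nabla^2\psi$. By (3.2) and (3.3),
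$$\int_B\operatorname{tr}(\sigma D^2g)>\tfrac15d^2|B|.$$
On the other hand, $\int\operatorname{tr}(\operatorname{sym}Dq\;D^2g)=\int g\,\Delta\operatorname{div}q=0$. Also $g$ is $(d/5)$-Lipschitz on $B$, and $\partial B$ has area $d|B|$. Therefore
$$\int_B\operatorname{tr}(\sigma D^2g)=\int_B\Delta g\le\tfrac15d^2|B|,$$
a contradiction. ∎

We now extract a finite object. The use of dyadic martingales to test differences of convex functions appears in [11].

**Lemma 3.3.** *Let $K=1100$ and $d\ge2$. There is a finite rooted tree, each inner node having two children, whose nodes $s$ carry $\xi_s,v_s,b_s\in\mathbb R^d$, $\psi_s\in\mathbb R$ and $t_s\ge0$ with the following properties.*

(T1) $\|\xi_s\|\le1$, $\ \|v_s\|+\|b_s\|\le K/d$ *and* $|\psi_s|\le K/d$.

(T2) *For all nodes $s,s'$ and all $\zeta,\zeta'\in[-1,1]$,*
$$\big\langle(v_s-\zeta b_s)-(v_{s'}-\zeta'b_{s'}),\,\xi_s-\xi_{s'}\big\rangle+(\zeta-\zeta')(\psi_s-\psi_{s'})\ge0 .$$

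(T3) *At the root, $(\xi,t,\psi)=(0,1,0)$. At each leaf, $t=\psi=0$. At an inner node $s$, the mean of $(\xi,t,\psi)$ over the children equals*
$$(\xi_s,t_s,\psi_s)+\gamma_s(0,-1,\omega_s)\quad\text{with }\gamma_s\ge0,\ \omega_s\in\{-1,1\}.$$

*Proof.* Take $q,\psi$ from Lemma 3.2. Consider finite binary trees with positions $y_s\in\mathbb R^d$, in which each inner node is the midpoint of its children. Let $\Delta_s\psi$ be the mean of $\psi$ over the children of $s$ minus $\psi(y_s)$. The *weight* of the tree is $\sum_s2^{-\operatorname{depth}(s)}|\Delta_s\psi|$, summed over inner nodes.

Let $\Gamma(y)\ge0$ be the supremum of the weights of trees rooted at $y$ and contained in $2B$. Joining two trees gives, for $y\pm h\in2B$,
$$\Gamma(y)\ge\frac{\Gamma(y+h)+\Gamma(y-h)}2+\Big|\frac{\psi(y+h)+\psi(y-h)}2-\psi(y)\Big|.$$
If $\Gamma\le d/5$ on $2B$, then $-\Gamma\pm\psi$ are bounded and midpoint convex, hence convex. This contradicts Lemma 3.2(b). So some tree in $2B$, with root $y_0$, has weight greater than $d/5$.

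Add a new root at a unit vector $o$, with children $y_0$ and $2o-y_0$. Then give every leaf two opposite children at distance $5$. The new tree has weight $\Gamma_0>d/10$ and lies in $9B$. Its root and leaves lie outside $B$, where $\psi$ vanishes. Define
$$\xi_s=\frac{y_s-o}{10},\qquad\psi_s=\frac{\psi(y_s)}{\Gamma_0},\qquad v_s=\frac{10(y_s+q(y_s))}{\Gamma_0},\qquad b_s=\frac{10\nabla\psi(y_s)}{\Gamma_0},$$
and let $\Gamma_0t_s$ be the weight of the subtree rooted at $s$. Then (T1) and (T3) hold.

For (T2), put $h=y_s-y_{s'}$ and $\zeta(r)=\zeta'+r(\zeta-\zeta')$. Integration by parts shows that $\Gamma_0$ times the left side of (T2) equals
$$\int_0^1h^T\big[I+\operatorname{sym}Dq-\zeta(r)\nabla^2\psi\big](y_{s'}+rh)\,h\,dr .$$
This is nonnegative by Lemma 3.2(a). ∎

**Definition 3.4 (the signal set).** Fix $\varepsilon\in(0,1)$ and a large $n$. Put
$$d=\lceil n^{1/3}\rceil,\quad p=n-d-2,\quad k=\lceil\log_2(3/\varepsilon)\rceil,\quad L=8\sqrt k/\varepsilon,\quad R=2\sqrt n,$$
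and write $\mathbb R^n=\mathbb R\times\mathbb R^{d+1}\times\mathbb R^p$. Besides the tree of Lemma 3.3, we use three finite sets.

- $\mathcal C$ is a maximal set of unit vectors in $\mathbb R^{d+1}$ with pairwise inner products at most $\frac12$. By maximality, $\operatorname{conv}\mathcal C$ contains the ball of radius $\frac12$. For each $c\in\mathcal C$, fix a linear isometry $E_c:\mathbb R^d\to c^\perp$.
- $\mathcal H$ consists of the $2p$ signed coordinate vectors of $\mathbb R^p$.
- $\{V_1,\dots,V_Q\}$ is a $\delta$-net, in the operator norm, of $\{V\in\mathbb R^{p\times(d+1)}:\|V\|\le L\}$.

For $a=1,\dots,Q$, let $S_a$ consist of the points
$$x=\big(T\ell,\ \ (4+6t_s)c+E_c\xi_s,\ \ 6\psi_sV_ac+h\big), \tag{3.4}$$
where $\ell\in\{2a-1,2a\}$, $c\in\mathcal C$, $h\in\mathcal H$ and $s$ is a node. Put $S=\bigcup_aS_a$.

To the label $(\ell,c,s,h)$ we attach all vectors
$$w=\Big(\frac\ell{2Q},\ \ 6LR\Big[E_c(v_s-\zeta b_s)+\frac{15K}dc\Big],\ \ z\Big),\qquad\zeta=\frac{\langle z,V_ac\rangle}{LR}, \tag{3.5}$$
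where $z\in\mathbb R^p$ satisfies $\|z\|\le R$ and $\langle z,h\rangle=\|z\|_\infty$. Note that $|\zeta|\le1$. Let $W_x$ be the compact set of vectors attached to the labels of $x$.

The number $\delta>0$ is fixed in the proof of Theorem 3.8, and $T$ is chosen after it.

**Lemma 3.5.** *For large $T$, the operator $x\mapsto W_x$ is monotone. For large $n$, with probability at least $\frac12$,*
$$\max_{x\in S}\operatorname{dist}(Z,W_x)\le C_0Ln^{1/6},$$
*where $C_0$ is an absolute constant.*

*Proof.* Consider two pairs $(x,w)$ and $(x',w')$. If $\ell\ne\ell'$, the first block contributes at least $T/(2Q)$ to $\langle w-w',x-x'\rangle$. The other blocks are bounded independently of $T$, so the product is nonnegative for large $T$.

Let $\ell=\ell'$, so that both pairs use the same $V_a$. The term $\langle z-z',h-h'\rangle$ is nonnegative by the conditions on $z$ and $z'$. If $c=c'$, the remaining terms equal $6LR$ times the left side of (T2).

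If $c\ne c'$, let $\bar x,\bar x'$ be the second blocks of $x,x'$. Then $\|\bar x\|\ge4$ and
$$\langle c-c',\bar x\rangle\ge\tfrac12(4+6t_s)-1\ge\tfrac15\|\bar x\|,$$
and symmetrically for $\bar x'$. By (T1), the remaining terms are at least
$$\frac{6LRK}d\Big[3(\|\bar x\|+\|\bar x'\|)-2(\|\bar x\|+\|\bar x'\|)-4\Big]\ge0 .$$
This proves monotonicity.

Write $Z=(Z_0,Z_1,Z_2)$. Given $h$, change one coordinate of $Z_2$ to obtain $z$ with $\langle z,h\rangle=\|z\|_\infty=\|Z_2\|_\infty$. If $\|Z_2\|+2\|Z_2\|_\infty\le R$, this $z$ is allowed in (3.5). Then, for all $x\in S$ simultaneously,
$$\operatorname{dist}(Z,W_x)\le1+|Z_0|+\|Z_1\|+\frac{96KLR}d+2\|Z_2\|_\infty .$$
With probability tending to one, the condition on $Z_2$ holds, $|Z_0|+\|Z_1\|\le2\sqrt d$, and $\|Z_2\|_\infty\le2\sqrt{\ln n}$. Both $\sqrt d$ and $R/d$ are $O(n^{1/6})$. ∎

We turn to convex regularizers. For $h\in\mathcal H$, let $\mathcal T_h$ be the convex cone generated by $\mathcal H-h$. It contains the closed ball of radius $p^{-1/2}$ about $-h$.

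**Lemma 3.6.** *Let $f$ be a convex regularizer. For each $a$ there are $x_a\in S_a$, $c_a\in\mathcal C$, $h_a\in\mathcal H$ and $\omega_a\in\{-1,1\}$ with the following properties. The point $x_a$ is a vertex of $\operatorname{conv}S_a$ and maximizes $f$ on it. The convex cone $\mathcal K_a$ generated by $S_a-x_a$ has nonempty interior and contains*
$$(0,-c_a,\theta)\qquad\text{for all }\theta\in\omega_aV_ac_a+\mathcal T_{h_a}. \tag{3.6}$$

*Proof.* Varying $\ell$, $c$ and $h$ at the root shows that $\operatorname{conv}S_a$ has nonempty interior. By convexity, $f$ attains its maximum on this polytope at a vertex $x_a$. Choose a label $(\ell,c_a,s,h_a)$ of $x_a$ with $s$ as deep as possible.

At the root, the second blocks in (3.4) are the vectors $10c$, whose convex hull contains the ball of radius $5$. At a leaf, the second block has norm at most $\sqrt{17}$. Since $\psi$ vanishes at the root and at the leaves, a leaf never gives a vertex. So $s$ is an inner node.

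If $\gamma_s=0$, then $x_a$ is the midpoint of the points given by the children of $s$. Being a vertex, it equals both, contrary to the choice of $s$. Thus $\gamma_s>0$.

By (T3), that midpoint is $x_a+6\gamma_s(0,-c_a,\omega_sV_ac_a)$. Varying $h$ shows that $\mathcal K_a$ also contains $\{0\}\times\{0\}\times\mathcal T_{h_a}$. Take $\omega_a=\omega_s$. ∎

The regularizer controls the signs $\omega_a$. The next lemma prevents it from choosing them well. Split $A=[A_0\ A_1\ A_2]$ according to the three blocks.

**Lemma 3.7.** *Let $m=\lfloor(1-\varepsilon)n\rfloor$ with $n$ large. On an extension of the probability space there are random matrices $U_1,\dots,U_k\in\mathbb R^{p\times(d+1)}$ such that*

1. $A_1+A_2U_i=0$ *for all $i$, almost surely;*
2. $\max_i\|U_i\|\le L$ *with probability at least $1-\varepsilon/3$;*
3. *the law of $(U_1,\dots,U_k)$ is invariant under changing the signs of any of the $U_i$;*
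4. *$U_ic$ has a density on $\mathbb R^p$ for every $c\ne0$.*

*Proof.* Put $U=-A_2^T(A_2A_2^T)^{-1}A_1$. Its range is orthogonal to $\ker A_2$, which has dimension $p-m\ge k(d+1)$. Given $A$, choose a uniformly random orthonormal $k(d+1)$-frame $[O_1\cdots O_k]$ in $\ker A_2$, where each $O_i$ has $d+1$ columns. Define
$$U_i=U+\sqrt k\Big(O_i-\frac1k\sum_{j=1}^kO_j\Big)(U^TU)^{1/2}.$$
Statement 1 is immediate. Direct multiplication gives
$$U_i^TU_i=k\,U^TU,\qquad U_i^TU_j=0\quad(i\ne j). \tag{3.7}$$

By Lemma 2.3, with probability tending to one, $\|A_1\|\le2\sqrt n$ and the least singular value of $A_2$ is at least $\varepsilon\sqrt n/4$. Then $\|U\|\le8/\varepsilon$, which gives statement 2.

The law of $[U_1\cdots U_k]$ is invariant under left multiplication by orthogonal matrices. Given its Gram matrix, it is therefore uniform among the matrices with that Gram matrix. By (3.7), sign changes preserve the Gram matrix, and they commute with left multiplication. This gives statement 3.

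Finally, $U_ic$ is rotation invariant and has norm $\sqrt k\|Uc\|$. This norm has a density because $Uc$, given $A_2$, is a nonzero centred Gaussian vector. This gives statement 4. ∎

**Theorem 3.8.** *Assume ($A_1$)–($A_3$). For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all sufficiently large $n$, there are a finite set $S\subset\mathbb R^n$ and a maximally monotone operator $M$ with the following properties.*

(i) *If $m\ge C_\varepsilon n^{1/3}$, then with probability at least $1-4e^{-m/128}$, (R1) and (R2) hold for all $x\in S$. In particular, for every $x\in S$, $\tau>0$ and $\|e\|\le\tau$, Algorithm 2.5 with $y=Ax+e$ converges to a point $z$ with*
$$\|z-x\|\le2\tau/\sqrt m .$$

(ii) *If $m\le(1-\varepsilon)n$, then each convex regularizer fails on $S$ with probability at least $1-\varepsilon$.*

*Proof.* Take $S$ from Definition 3.4, and let $M$ be a maximally monotone extension of $x\mapsto W_x$. Part (i) follows from Lemmas 3.1 and 3.5 and Remark 2.6, with $C_\varepsilon=64C_0^2L^2$, whatever the value of $\delta$.

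Deleting rows enlarges the kernel, so for (ii) we may take $m=\lfloor(1-\varepsilon)n\rfloor$.

*Choice of $\delta$.* Put $\theta_{i,c}=-U_ic$. By Lemma 3.7,
$$(0,-c,\theta_{i,c})\in\ker A. \tag{3.8}$$
Each $\theta_{i,c}$ has a density, and translation is continuous in $L^1$. So we can fix $\delta>0$ such that the total variation distances satisfy
$$\sum_{i\le k}\ \sum_{c\in\mathcal C}\ \sum_{h\in\mathcal H}d_{\rm TV}\big(\theta_{i,c},\ \theta_{i,c}-\delta\sqrt p\,h\big)\le\varepsilon/3. \tag{3.9}$$
This choice depends only on $n$ and $\varepsilon$.

Now fix $f$, apply Lemma 3.6, and define the deterministic sets
$$\Theta_{c,h}=\bigcup_{a:\ c_a=c,\ h_a=h}\big(\omega_aV_ac+\mathcal T_h\big).$$

*The kernel nearly meets a cone.* Let $a(V)$ be the least index of a net point nearest to $V$. Call $V$ *safe* if $\omega_{a(V)}=1$ and $\omega_{a(-V)}=-1$. The matrices $V$ and $-V$ are never both safe. By sign invariance, all the $U_i$ are safe with probability at most $2^{-k}\le\varepsilon/3$.

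Thus, with probability at least $1-2\varepsilon/3$, some $U_i$ is not safe and has norm at most $L$. For $a=a(U_i)$ or $a=a(-U_i)$ we then have $\|\omega_aV_a+U_i\|\le\delta$. Put $c=c_a$ and $h=h_a$. Since $\mathcal T_h$ contains the ball of radius $\delta$ about $-\delta\sqrt p\,h$,
$$\theta_{i,c}-\delta\sqrt p\,h\in\Theta_{c,h}. \tag{3.10}$$

*The kernel meets a cone exactly.* Fix $i,c,h$. Because $-h\in\mathcal T_h$, the event $\theta_{i,c}\in\Theta_{c,h}$ is contained in the event (3.10). The probability of their difference is therefore at most the corresponding term of (3.9).

Hence, with probability at least $1-\varepsilon$, we have $\theta_{i,c}\in\Theta_{c,h}$ for some $i,c,h$. By (3.6) and (3.8), $\ker A$ then contains a nonzero vector of some $\mathcal K_a$.

*Failure of $f$.* Almost surely on this event, $\ker A$ meets the interior of $\mathcal K_a$. Otherwise, separation gives a nonzero vector $A^T\lambda$ that exposes a face of $\mathcal K_a$ containing a nonzero kernel vector. The restriction of $A$ to the span of that face is then neither injective nor surjective. For each of the finitely many faces of the finitely many cones, this has probability zero.

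So there is $x'$ in the interior of $\operatorname{conv}S_a$ with $Ax'=Ax_a$. We have $x'\ne x_a$ and $f(x')\le f(x_a)$. If equality holds, $f$ attains its maximum on $\operatorname{conv}S_a$ at an interior point and is constant there. Then $x'$ is a local minimizer, so $x'$ and $x_a$ are both global minimizers. In both cases $f$ fails on $S$. ∎

## 4. Some applications and sharpness

### 4.1. Penalized problems and plug-and-play methods

Tuning $\tau$ in (1.2), even after seeing $A$, does not repair the failure.

**Corollary 4.1.** *On the failure event of Theorem 3.8(ii), there are $x\in S$ and $r>0$ with the following property. For $y=Ax$ and every $\tau>0$, problem (1.2) either has no minimizer or has one at distance at least $r$ from $x$.*

*Proof.* Take $x,x'$ from Definition 2.4. If $f(x')<f(x)$, every minimizer lies in the closed set $\{f\le f(x')\}$, which excludes $x$. Otherwise $x'$ is a minimizer for every $\tau$. ∎

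The zeros of (2.1) are the fixed points of the plug-and-play forward–backward iteration with the firmly nonexpansive denoiser $J_{\alpha\tau M}$ [14]. Thus, for uniform recovery of $S$, these denoisers cannot be replaced by the proximal maps of a matrix-independent convex regularizer without a cubic loss in measurements.

**Remark 4.2.** Assumption ($A_2$) is necessary for a lower bound of this kind. If $A$ is injective on a finite set $S$, let
$$f(z)=\max_{x\in S}\big\{\langle Ax,Az\rangle-\tfrac12\|Ax\|^2+\eta\|z-x\|\big\}.$$
For small $\eta>0$, the term indexed by $x$ is the largest at $z=x$. Hence $f(z)\ge f(x)+\eta\|z-x\|$ whenever $Az=Ax$. The operator $M$ in Theorem 3.8 uses no such knowledge of $A$.

### 4.2. Sharpness

On $S$, the monotone equation is optimal in order among all decoders with the same error bound.

**Proposition 4.3.** *Let $S$ and $d=\lceil n^{1/3}\rceil$ be as above, and suppose $2\cdot9^m<e^{(d+1)/8}$. With probability at least $\frac12$, no decoder, even one depending on $A$, achieves error at most $2\tau/\sqrt m$ for all $x\in S$, $\tau>0$ and $\|e\|\le\tau$.*

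*Proof.* Applying such a decoder to $y=A(x+x')/2$ gives $\|A(x-x')\|\ge\frac12\sqrt m\|x-x'\|$ for $x,x'\in S$. Using the root signals, we find that the points $A_1c$, $c\in\mathcal C$, are $\frac12\sqrt m$-separated.

By Markov's inequality, with probability at least $\frac12$, at least half of them have norm at most $2\sqrt m$. Comparing volumes gives $|\mathcal C|\le2\cdot9^m$. But the caps $\{u:\langle u,c\rangle\ge\frac12\}$ cover the unit sphere, and each has normalized measure at most $e^{-(d+1)/8}$. This is a contradiction. ∎

The factor $1/d$ in Lemma 3.3 is also optimal, so a better tree cannot improve the exponent.

**Proposition 4.4.** *Every tree satisfying (T2), (T3) and $\|\xi_s\|\le1$ has $\max_s(\|v_s\|+\|b_s\|)\ge1/(10d)$.*

*Proof.* Let $\kappa>0$ be an upper bound for this maximum, and put $\eta=1/(5d\kappa)$. By (T2), nodes with the same position $\xi$ have the same value $\psi_\xi$. For each position choose the pair $v_\xi,b_\xi$ of one such node.

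Give $\xi$ the mass $\sum2^{-\operatorname{depth}(s)}\gamma_s$, summed over the inner nodes at $\xi$. By (T3) the masses sum to one. Let $\pi$ be a strictly positive probability vector within $0.01$ of them in total variation.

By the existence theorem for power diagrams with prescribed volumes [3], there are numbers $g_\xi$ such that the cells
$$D_\xi(\zeta)=\{w\in B:\ \xi\text{ maximizes }\langle w,\xi\rangle+\zeta\psi_\xi-g_\xi\text{ among all positions}\}$$
satisfy $|D_\xi(0)|=\pi_\xi|B|$. These cells are nonempty, so $g$ is $1$-Lipschitz on the positions.

Choose any $\zeta_\xi\in[-\eta,\eta]$. For $w\in D_\xi(\zeta_\xi)$ and $w'\in D_{\xi'}(\zeta_{\xi'})$,
$$\langle w-w',\xi-\xi'\rangle+(\zeta_\xi-\zeta_{\xi'})(\psi_\xi-\psi_{\xi'})\ge0 .$$
Add $\eta$ times (T2), taken with the parameters $-\zeta_\xi/\eta$ and $-\zeta_{\xi'}/\eta$. It follows that the sets $D_\xi(\zeta_\xi)+\eta v_\xi+\zeta_\xi b_\xi$ are pairwise separated by hyperplanes. They lie in $(1+\eta\kappa)B$, so
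$$\sum_\xi\sup_{|\zeta|\le\eta}|D_\xi(\zeta)|\le e^{1/5}|B|<1.23\,|B| .$$

For each fixed $\zeta$ the cells tile $B$. Hence the positions with $D_\xi(\eta)=\emptyset$ have $\pi$-mass below $0.23$, and likewise for $-\eta$. The remaining positions carry more than half of the original mass.

Define $\Delta_s$ as in Lemma 3.3. If $D_{\xi_s}(\zeta)$ is nonempty, then $\Delta_sg\ge\zeta\Delta_s\psi$. Thus $\Delta_sg\ge0$ at every inner node, and $\Delta_sg\ge\eta\gamma_s$ at the remaining positions. Summing with weights $2^{-\operatorname{depth}(s)}$, the mean of $g$ over the leaves exceeds its value at the root by at least $\eta/2$. This excess is at most $1$, so $\kappa\ge1/(10d)$. ∎

## 5. Conclusions

For uniform recovery from Gaussian measurements, Lipschitz monotone equations are strictly more powerful than matrix-independent convex regularizers. On the finite set constructed here they need $\Theta_\varepsilon(n^{1/3})$ measurements for stable recovery, while convex regularization needs more than $(1-\varepsilon)n$.

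The result counts measurements. We give no efficient way to evaluate the resolvent, and the lower bound does not concern a single signal fixed in advance. Proposition 4.4 shows that the cubic gap is the limit of this construction, but we have not proved that it is the largest gap over all signal sets. That question, and the existence of a similar gap for a natural signal model, remain open.

## References

[1] A. B. Abubakar, P. Kumam and A. M. Awwal. A modified self-adaptive conjugate gradient method for solving convex constrained monotone nonlinear equations with applications to signal recovery problems. *Bangmod Int. J. Math. Comput. Sci.*, 5:1–26, 2019.

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 3:224–294, 2014.

[3] F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

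[4] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[5] K. Bhattacharya. Comparison of the geometrically nonlinear and linear theories of martensitic transformation. *Contin. Mech. Thermodyn.*, 5:205–242, 1993.

[6] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 50:170–196, 2022.

[7] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 12:805–849, 2012.

[8] S. Conti, D. Faraco and F. Maggi. A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. *Arch. Ration. Mech. Anal.*, 175:287–300, 2005.

[9] C. De Lellis and L. Székelyhidi Jr. The Euler equations as a differential inclusion. *Ann. of Math.*, 170:1417–1436, 2009.

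[10] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, pages 84–106. Springer, 1988.

[11] N. J. Kalton, S. V. Konyagin and L. Veselý. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. *Positivity*, 12:221–240, 2008.

[12] J. K. Liu and S. J. Li. A projection method for convex constrained monotone nonlinear equations with applications. *Comput. Math. Appl.*, 70:2442–2453, 2015.

[13] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory*, 61:2886–2908, 2015.

[14] J.-C. Pesquet, A. Repetti, M. Terris and Y. Wiaux. Learning maximally monotone operators for image recovery. *SIAM J. Imaging Sci.*, 14:1206–1237, 2021.

[15] M. V. Solodov and B. F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 355–369. Springer, 1998.

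[16] B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

[17] C. Thrampoulidis, S. Oymak and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.

[18] Y. Traonmilin, R. Gribonval and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.

[19] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, pages 317–366. North-Holland, 2001.

[20] Y. Xiao and H. Zhu. A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing. *J. Math. Anal. Appl.*, 405:310–319, 2013.
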